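\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Block Coordinate Descent Approach to Multidimensional Atomic Norm Denoising in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm soft thresholding (AST) is expensive in two or more dimensions, and the known linear rates of fast off-the-grid solvers depend on the conditioning of the instance. Li and Cabric observed that coordinate descent appears to cost $\mathcal{O}(L^2N\log N)$ operations on $N$ samples when the solution has $L$ atoms. This work proves that sparsity of the solution suffices by itself, and that its cost is additive. For complex exponentials in any fixed dimension and for every input, a deterministic block coordinate descent solver finds a certified $\varepsilon$-optimal solution in $\widetilde{\mathcal{O}}(N+Lk^{c})$ operations per snapshot. Here $k\le 2L$ measures the local crowding of the frequencies, $c$ depends only on the dimension, and the dependence on $1/\varepsilon$ is polylogarithmic. No separation, nondegeneracy or noise model is assumed. When the solution is dense, the solver still matches the objective of every sparse candidate. For smoothly tapered apertures, including Gaussian deconvolution, the cost is nearly linear for every input, with no sparsity condition.
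\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{tomic} norm soft thresholding \cite{ast} estimates a sum of sinusoids without placing the frequencies on a grid. Its main drawback is computation. The drawback is most severe for planar arrays and other multidimensional data, where the usual semi-definite program (SDP) is very large and is in general only a relaxation \cite{vandermonde}.

Li and Cabric \cite{licabric} proposed to bypass the SDP by re-optimizing one atom at a time. They reported an empirical cost of $\mathcal{O}(L_{\min}^2N\log N)$, where $L_{\min}$ is the number of atoms in the solution. They left the rate of convergence open and identified the growth with $L_{\min}$ as the chief weakness of the approach. Their observations raise two questions. Does a sparse solution always make AST easy? Must each additional atom cost further passes over the data?

The difficulty is that a sparse solution can be arbitrarily ill-conditioned. Frequencies may nearly coincide, amplitudes may be tiny, and the dual polynomial may be almost saturated everywhere. This work shows that such ill-conditioning can be confined to small blocks of frequencies. Optimizing over overlapping blocks then contracts the error at a rate that depends only on the dimension. The results hold in every fixed dimension $d$ and for any number $M$ of snapshots:
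\begin{itemize}
\item For every input, AST can be solved with a certificate in $\widetilde{\mathcal{O}}(M(N+L_{\min}^{c+1}))$ operations (Corollary~\ref{cor:main}).
\item If at most $k$ of the $L$ frequencies crowd together, the cost is $\widetilde{\mathcal{O}}(M(N+Lk^c))$. This can be nearly linear even when $L=N/\mathrm{polylog}\,N$.
\item Whether or not the solution is sparse, the same cost suffices to match the objective of every such set of $L$ atoms (Theorem~\ref{thm:main}).
\item If the aperture is smoothly tapered, every instance can be solved in $\widetilde{\mathcal{O}}(MN)$ operations (Theorem~\ref{thm:taper}).
\end{itemize}

Section II states the problem and reviews earlier work. Section III relates the error on blocks to the global error. Section IV gives the solver and its analysis, and Section V applies it to tapered apertures. Sections VI and VII discuss limitations and conclude. The block subproblem is treated in the Appendix.

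\textit{Notations:} $\T=\mathbb{R}/\Z$. Inner products are real parts of Hermitian ones. For a measure or function $\nu$ on $\T^d$, $|\nu|$ is its total variation, called its mass, and $\wh\nu(m)=\int e^{2\pi\mathrm{j}m\cdot f}\,d\nu(f)$ for $m\in\Z^d$. The spectrum of $\nu$ is the support of $\wh\nu$. Cubes are closed and axis-parallel, and $sQ$ is the cube $Q$ dilated by $s$ about its center. All constants depend only on $d$. Costs count operations in exact real arithmetic with elementary functions.

\section{Preliminaries and Related Work}

Let $\Omega=\{0,\dots,n-1\}^d$ and $N=n^d$. The data are $\m y=(\m y_m)_{m\in\Omega}$ with $\m y_m\in\mathbb{C}^M$. A set of tuples $(\m c_i,f_i)\in\mathbb{C}^M\times\T^d$ is identified with the measure $\mu=\sum_i\m c_i\delta_{f_i}$, whose mass is $\sum_i\|\m c_i\|_2$. AST is the problem
\begin{equation}\label{eq:ast}
\underset{\mu}{\mathrm{Minimize}}\quad F(\mu)=\tau|\mu|+\frac12\sum_{m\in\Omega}\|\m y_m-\wh\mu(m)\|_2^2 .
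\end{equation}
This is the mixed-integer formulation of \cite{licabric} with $\tau=1/\zeta$. The case $d=2$ is their two-dimensional problem with multiple measurement vectors. Let $L_{\min}$ be the least number of atoms in a minimizer.

By scaling, assume $\|\m y\|_2=1$. Assume also $0<\tau\le\sqrt N$, since for larger $\tau$ the zero measure is optimal. For a tolerance $0<\varepsilon<1$, put
\begin{equation}
P=2MN(1+1/\tau)/\varepsilon,\qquad \ell=2\lceil C_0\log P\rceil .
\end{equation}
The symbol $\widetilde{\mathcal O}$ hides powers of $\ell$. A quantity is \emph{negligible} if it is at most $P^{C}e^{-\ell/C}$ for a constant $C$ that does not depend on $C_0$. We write $a\preceq b$ if $a\le b$ up to a negligible term. The constant $C_0$ is fixed last, large enough that all negligible terms below are smaller than $\varepsilon/4$. In the lemmas and in Theorem~\ref{thm:extra}, measures are assumed to have mass $P^{\mathcal O(1)}$. This is verified for the iterates in Section IV.

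\begin{definition}\label{def:sparse}
Let $1\le k\le L$. A measure is \emph{$(k,L)$-sparse} if it consists of at most $L$ atoms and every cube of side $C_1k^2\ell^6/n$ contains at most $k$ of them.
\end{definition}

The constant $C_1$ is specified in Section III. The definition places no lower bound on distances or amplitudes, and every measure with $L$ atoms is $(L,L)$-sparse. It is a variant of Rayleigh regularity \cite{donoho,morgenshtern}.

For $d=1$, the specialized interior-point solver of \cite{hansen} costs $\mathcal O(N^3)$ per Newton step. In general dimension, sliding Frank--Wolfe \cite{sliding}, exchange methods \cite{flinth} and particle gradient descent \cite{chizat} converge finitely or linearly under nondegeneracy conditions, with instance-dependent constants. Global rates such as those of \cite{valkonen,spawn} are polynomial in $1/\varepsilon$. Algorithms for Fourier-sparse signals without a frequency gap \cite{ckps,cai} work in one dimension and fit the signal up to a multiple of the noise level, rather than minimizing \eqref{eq:ast}. To our knowledge, no nearly linear high-accuracy bound was known for \eqref{eq:ast} with $d\ge2$ under sparsity alone.

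Several ingredients are borrowed. Splitting the error by a partition of unity is the basis of overlapping Schwarz methods \cite{taixu,park}. A convolution seminorm was used as a proximal metric on measures in \cite{valkonen}. The cycle of expanding, pruning and refitting follows CoSaMP \cite{cosamp}, and locating heavy clusters through a flat-top window follows \cite{ckps}. Filters that reproduce sinusoids with arbitrary frequencies appear in \cite{juditsky}. The new points are a splitting inequality whose constant is independent of the number and spacing of the frequencies, and a solver that keeps its iterates where this inequality holds.

\section{Theoretical Relation Between Local and Global Errors}

Cutting a measure into pieces blurs its Fourier coefficients, so unobserved coefficients leak into $\Omega$. This section shows that the leak is harmless when the support is locally thin. Lemma~\ref{lem:filter} constructs a one-sided filter, Theorem~\ref{thm:extra} uses it to extrapolate across the edge of $\Omega$, and Lemma~\ref{lem:split} derives the two inequalities needed for descent.

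For an integer $t$, let $\Omega_t=\Z^d\cap[-t,n-1+t]^d$ and
\[
\|\nu\|_{[t]}^2=\sum_{m\in\Omega_t}\|\wh\nu(m)\|_2^2,\qquad \|\nu\|=\|\nu\|_{[0]} .
\]
Put $q=136^dk$. Let $\beta_0$ and $\Gamma$ be the least integer powers of two with
\begin{equation}\label{eq:scales}
\beta_0\ge 32\ell^2/n,\qquad \Gamma\ge140\cdot3^dq\ell^2 ,
\end{equation}
and set $\beta_i=\Gamma^i\beta_0$ and $h_i=\ell/\beta_i$. Choose $C_1$ so that $\beta_2\le C_1k^2\ell^6/n$. If $\beta_2>1/4$, then $n=\mathcal O(k^2\ell^6)$ and \eqref{eq:ast} is solved directly as in the Appendix. Assume therefore that $\beta_2\le1/4$. Then $h_1$ and $h_2$ are positive integers smaller than $n/32$.

For $i=0,1,2$, tile $\T^d$ by the dyadic cubes of side $\beta_i$, called \emph{level-$i$ cubes}. Level-2 cubes are called \emph{blocks}. The \emph{neighbors} of $Q$ are the $3^d$ cubes of the same level in $3Q$. For $i=1,2$, a set is \emph{$i$-thin} if it is covered by level-$(i-1)$ cubes of which at most $q$ lie in any level-$i$ cube.

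For $\beta=\beta_i$ and $h=h_i$, let $K$ be the $\ell$-fold convolution of the uniform probability density on $[-\beta/(2\ell),\beta/(2\ell)]^d$. It is supported in $[-\beta/2,\beta/2]^d$. Since $\ell$ is even,
\[
\wh K(m)=\prod_{r=1}^d\left(\frac{\sin(\pi m_r/h)}{\pi m_r/h}\right)^{\ell}\ge0,\qquad 1\le \sum_m\wh K(m)=K(0)\le h^d .
\]
The sum of $\wh K$ outside $[-h,h]^d$ is at most $2dh^de^{-\ell}$, which is negligible. Two objects are built from $K$.
\begin{itemize}
\item \emph{Partition of unity.} For a level-$i$ cube $Q$, let $\chi_Q=K*1_Q$. These functions are continuous and nonnegative, sum to one, and vanish outside $2Q$. Truncating their spectra to $[-h,h]^d$ changes them negligibly in the supremum norm.
\item \emph{Windows.} Let $\phi_{i,t}$ have Fourier coefficients $1_{\Omega_t}*\wh K/K(0)$. It is a Dirichlet kernel multiplied by $K/K(0)$, so it is supported in $[-\beta/2,\beta/2]^d$. Its coefficients lie in $[0,1]$, sum to $|\Omega_t|$, are negligibly close to one on $\Omega_{t-h}$, and have negligible sum outside $\Omega_{t+h}$.
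\end{itemize}

\begin{lemma}\label{lem:mult}
If $g_1,\dots,g_s$ have spectra in a finite set $J$, then for every finite $E\subset\Z^d$,
\[
\sum_{i}\sum_{m\in E}\|\wh{g_i\nu}(m)\|_2^2\le\Big\|\sum_i|g_i|^2\Big\|_\infty\sum_{m\in E-J}\|\wh\nu(m)\|_2^2 .
\]
\end{lemma}
\begin{IEEEproof}
Since $\wh{g_i\nu}=\wh g_i*\wh\nu$, the left side depends only on the coefficients of $\nu$ in $E-J$. Replace $\nu$ by the trigonometric polynomial that has just these coefficients, and apply Parseval's identity.
\end{IEEEproof}

The next lemma is a polynomial version of the classical outer function construction.

\begin{lemma}\label{lem:filter}
Let $i\in\{1,2\}$, and let $E\subset\T$ be a union of at most $3^dq$ arcs of length $\beta_{i-1}$. There is a trigonometric polynomial $\psi$ with spectrum in $[7h_i,n/4]$ such that $|\psi|\le3$ on $\T$ and $|\psi-1|\le 2e^{-\ell}$ on $E$.
\end{lemma}
\begin{IEEEproof}
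Put $H=1/\beta_{i-1}$ and $h=h_i$. The Fej\'er kernel $\Phi(f)=\sin^2(\pi Hf)/(H\sin^2\pi f)$ has integral one and is at least $4H/\pi^2$ for $|f|\le1/(2H)$. Hence $g=5\,\Phi*1_E$ has degree less than $H$ and satisfies
\[
0\le g\le5,\qquad g\ge10/\pi^2>1\ \text{ on }E,\qquad |\wh g(j)|\le5\cdot3^dq/H .
\]
Let $G(f)=2\sum_{j\ge7h}\wh g(j)e^{-2\pi\mathrm{j}jf}$. By \eqref{eq:scales},
\[
|\mathrm{Re}\,G-g|\le\sum_{|j|<7h}|\wh g(j)|\le\frac{70\cdot3^dq\ell}{\Gamma}\le\frac1{2\ell}.
\]
Therefore $|e^{-\ell G}|\le e^{1/2}$ on $\T$ and $|e^{-\ell G}|\le e^{1/2-\ell}$ on $E$.

A Dirichlet kernel with at most $H$ terms has $L^1$ norm at most $1+\log H$. Thus $|G|\le10(1+\log H)\le\ell$. Define
\[
\psi=-\sum_{s=1}^{8\ell^2}\frac{(-\ell G)^s}{s!}.
\]
It differs from $1-e^{-\ell G}$ by at most $\sum_{s>8\ell^2}(e\ell^2/s)^s\le e^{-8\ell^2}$, which gives both bounds. Its spectrum lies in $[7h,8\ell^2H]$, and $8\ell^2H\le n/4$ by \eqref{eq:scales}.
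\end{IEEEproof}

\begin{theorem}\label{thm:extra}
If $\nu$ is supported on an $i$-thin set, then $\|\nu\|_{[3h_i]}^2\preceq18^d\,\|\nu\|_{[-3h_i]}^2$.
\end{theorem}
\begin{IEEEproof}
Write $h=h_i$. For each level-$i$ cube $Q$, the part of the support in $2Q$ is covered by $3^dq$ cubes of level $i-1$. Let $\psi^+_{Q,r}$ be the filter of Lemma~\ref{lem:filter} for the projection of these cubes on coordinate $r$, and let $\psi^-_{Q,r}$ be its complex conjugate. Let $\tilde\chi_Q$ be $\chi_Q$ with spectrum truncated to $[-h,h]^d$. For $s\in\{+,-\}^d$, put
\[
\Psi_s(f)=\sum_Q\tilde\chi_Q(f)\prod_{r=1}^d\psi^{s_r}_{Q,r}(f_r).
\]
The $\chi_Q$ form a partition of unity and there are at most $N$ of them. Hence $\|\Psi_s\|_\infty\preceq3^d$, and $\Psi_s-1$ is negligible on the support of $\nu$. It follows that $\wh\nu-\wh{\Psi_s\nu}$ is uniformly negligible. The spectrum of $\Psi_s$ lies in $J_s=\prod_r s_r[6h,n/4+h]$.

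Split $\Omega_{3h}$ into $2^d$ parts $E_s$, where $s_r=+$ exactly when $m_r\ge(n-1)/2$. Since $h<n/32$, we have $E_s-J_s\subset\Omega_{-3h}$. By Lemma~\ref{lem:mult}, the energy of $\wh\nu$ on each $E_s$ is $\preceq9^d\|\nu\|_{[-3h]}^2$. Summing over $s$ proves the claim.
\end{IEEEproof}

Errors on blocks are measured with the window $\phi=\phi_{2,h_2}$, through the seminorm $\|\nu\|_\phi=\|\phi*\nu\|_{L^2}$. Note that $\|\phi\|_{L^2}^2\le|\Omega_{h_2}|\le2^dN$. Put $\Lambda=16\cdot3^d$.

\begin{lemma}\label{lem:split}
If $\nu_B$ is supported in $2B$ for each block $B$, and $\nu$ is supported on a $2$-thin set, then
\begin{align}
\Big\|\sum_B\nu_B\Big\|^2&\le\frac\Lambda4\sum_B\|\nu_B\|_\phi^2, \label{eq:merge}\\
\sum_B\|\chi_B\nu\|_\phi^2&\preceq18^d\|\nu\|^2 . \label{eq:split}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\wh\phi\ge1/2$ on $\Omega$. The function $\phi*\nu_B$ is supported in $3B$, and almost every point lies in $3^d$ such cubes. This gives \eqref{eq:merge}. For \eqref{eq:split}, apply Lemma~\ref{lem:mult} with $\sum_B\chi_B^2\le1$, and then Theorem~\ref{thm:extra}:
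\[
\sum_B\|\chi_B\nu\|_\phi^2\preceq\sum_B\|\chi_B\nu\|_{[2h_2]}^2\preceq\|\nu\|_{[3h_2]}^2\preceq18^d\|\nu\|^2 .
\]
\end{IEEEproof}

\begin{remark}\label{rem:fail}
Lemma~\ref{lem:split} compares signals with signals and never bounds their amplitudes. This is why no Vandermonde condition number appears. Some hypothesis on the support is necessary: the density $e^{2\pi\mathrm{j}f_1}$ has a single nonzero coefficient, just outside $\Omega$, and it violates \eqref{eq:split}.
\end{remark}

\section{A Block Coordinate Descent Method for AST}

Each round of the solver has three steps. \emph{Expanding} improves the current estimate over all frequencies. \emph{Pruning} reads a thin set from the improved estimate. \emph{Refining} repeats the descent within that set, so that \eqref{eq:split} is available in the next round.

\subsection{Descent Steps and Convergence}

Expanding and refining both use Algorithm~\ref{alg:descent}. Its domain $W$ is $\T^d$ when expanding and a union of level-1 cubes when refining. Let $W_B$ be the union of the level-1 cubes contained in both $2B$ and $W$. The estimate is stored as $\mu^t=\sum_B\nu_B^t$. With the residual $\m r=\m y-\wh{\mu^t}$ on $\Omega$, a block is updated by
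\begin{equation}\label{eq:block}
\nu_B^{t+1}\leftarrow\underset{\nu\text{ on }W_B}{\mathrm{argmin}}\quad\tau|\nu|-\langle\m r,\wh\nu\rangle+\frac\Lambda2\|\nu-\nu_B^t\|_\phi^2 ,
\end{equation}
solved to negligible error. Up to a constant, the objective equals
\begin{equation}\label{eq:blockast}
\tau|\nu|+\frac\Lambda2\|\wh\phi\,\wh\nu-\m b\|_2^2,\qquad\m b=\wh\phi\,\wh{\nu_B^t}+1_\Omega\,\m r/(\Lambda\wh\phi).
\end{equation}
Comparison with $\nu=0$ shows that masses remain $P^{\mathcal O(1)}$ for any constant number of steps.

To avoid solving \eqref{eq:block} on every block, unused blocks are ranked by their violation
\[
v_B=\max_{f\in B}\big(\|\m p(f)\|_2-\tau\big)_+,\qquad\m p(f)=\sum_{m\in\Omega}\m r_me^{-2\pi\mathrm{j}m\cdot f}.
\]
Observe that $\langle\m r,\wh\nu\rangle=\int\langle\m p,d\nu\rangle$. The parameters are
\[
T=200\,\Lambda\,18^{2d},\qquad\eta=\frac{\Lambda18^d}{T}=\frac1{200\cdot18^d},\qquad Z=\lceil\Lambda T18^dN\beta_2^dL\rceil .
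\]

\begin{algorithm}[ht]
\caption{$\mathrm{Descent}(\mu,W)$}\label{alg:descent}
\begin{algorithmic}[1]
\STATE Set $\nu_B^0\leftarrow\chi_B\mu$ and activate the blocks with $\nu_B^0\ne0$
\STATE If refining, also activate the blocks with $W_B\neq\emptyset$
\FOR{$t=0,\dots,T-1$}
\STATE Compute the residual $\m r$ of $\mu^t=\sum_B\nu^t_B$
\IF{expanding}
\STATE Activate the $Z$ inactive blocks with largest $v_B$ (all of them, if fewer remain)
\STATE Activate all neighbors of the blocks that are now active
\ENDIF
\STATE Update the active blocks in parallel by \eqref{eq:block}; the others stay zero
\ENDFOR
\STATE \textbf{return} $\bar\mu=\frac1T\sum_{t=1}^T\mu^t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Let $\rho$ consist of at most $L$ atoms, all in the interior of $W$, and let $\mu-\rho$ have $2$-thin support. Then $\bar\mu=\mathrm{Descent}(\mu,W)$ satisfies
\begin{equation}\label{eq:descent}
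F(\bar\mu)-F(\rho)+\tfrac14\|\bar\mu-\rho\|^2\preceq\eta\|\mu-\rho\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\rho_B=\chi_B\rho$. It is supported in $W_B$, and $\sum_B|\rho_B|=|\rho|$. Fix $t$ and define
\[
D_t=\sum_B\|\nu_B^t-\rho_B\|_\phi^2,\qquad\Delta=\sum_B\|\nu_B^{t+1}-\nu_B^t\|_\phi^2 .
\]
The objective in \eqref{eq:block} is $\Lambda$-strongly convex in $\|\cdot\|_\phi$. Hence the computed update is negligibly close to an exact one in this seminorm, and each active block satisfies
\begin{equation}\label{eq:three}
\tau|\nu_B^{t+1}|-\tau|\rho_B|-\langle\m r,\wh{\nu_B^{t+1}}-\wh{\rho_B}\rangle+\frac\Lambda2\|\nu_B^{t+1}-\nu_B^t\|_\phi^2
\preceq\frac\Lambda2\left(\|\nu_B^t-\rho_B\|_\phi^2-\|\nu_B^{t+1}-\rho_B\|_\phi^2\right).
\end{equation}
For an inactive block, \eqref{eq:three} holds after adding $\mathcal E_B=\langle\m r,\wh{\rho_B}\rangle-\tau|\rho_B|$ to its right side. We claim that
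\begin{equation}\label{eq:skip}
\sum_{B\text{ inactive}}\mathcal E_B\preceq\frac{D_0}T+\frac\Lambda4\Delta .
\end{equation}

When refining, inactive blocks have $\rho_B=0$ and the claim is trivial. When expanding, suppose some block remains inactive, and let $v$ be the least violation among the $Z$ blocks chosen in line 6. By line 7, $\|\m p\|_2\preceq\tau+v$ on $3B$ for each inactive $B$. The function $\phi*\rho_B$ is supported in $3B$, and its coefficients on $\Omega$ differ negligibly from those of $\rho_B$. Thus $\langle\m r,\wh{\rho_B}\rangle\preceq(\tau+v)\min\{|\rho_B|,|\phi*\rho_B|\}$, and
\[
\mathcal E_B\preceq v\,|\phi*\rho_B|\le v\,(3\beta_2)^{d/2}\|\rho_B\|_\phi .
\]
At most $3^dL$ of the $\rho_B$ are nonzero, and inactive blocks have $\nu_B^0=0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:skip2}
\sum_{B\text{ inactive}}\mathcal E_B\preceq v\,(9^d\beta_2^dLD_0)^{1/2}\le\frac{D_0}T+\frac T4\,9^d\beta_2^dLv^2 .
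\end{equation}
Each block chosen in line 6 has $\nu_B^t=0$. Adding a small atom to its exact update cannot decrease the objective, which gives $v_B\preceq\Lambda\|\phi\|_{L^2}\|\nu_B^{t+1}\|_\phi$. Hence $Zv^2\preceq\Lambda^22^dN\Delta$. By the choice of $Z$, \eqref{eq:skip2} implies \eqref{eq:skip}.

Now sum \eqref{eq:three} over all blocks and expand the data term of $F$ around $\mu^t$. Using $|\mu^{t+1}|\le\sum_B|\nu_B^{t+1}|$ and \eqref{eq:skip},
\[
F(\mu^{t+1})-F(\rho)+\frac12\|\mu^t-\rho\|^2-\frac12\|\mu^{t+1}-\mu^t\|^2+\frac\Lambda4\Delta\preceq\frac\Lambda2(D_t-D_{t+1})+\frac{D_0}T .
\]
By \eqref{eq:merge}, $\Lambda\Delta/4\ge\|\mu^{t+1}-\mu^t\|^2$. The left side is therefore at least $F(\mu^{t+1})-F(\rho)+\frac14\|\mu^{t+1}-\rho\|^2$. Averaging over $t$ and using convexity bounds the left side of \eqref{eq:descent} by $\Lambda D_0/T$, up to a negligible term. Finally, $D_0\preceq18^d\|\mu-\rho\|^2$ by \eqref{eq:split}.
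\end{IEEEproof}

The output $\bar\mu$ of an expanding step need not have thin support. The set $U=\mathrm{Prune}(\bar\mu)$ restores thinness. Form $u=\phi_{1,-h_1}*\bar\mu$ and give each level-1 cube $Q$ the score $\int_Q\|u\|_2^2$. Keep the $9^dk$ best cubes in each block, and let $\mathcal U$ consist of the $3^dL$ best of those kept, or of all of them if there are fewer. Then $\mathcal U$ has the largest total score among all families that obey these two caps. Set $U=\bigcup_{Q\in\mathcal U}5Q$.

The set $U$ has at most $15^dL$ level-1 cubes, and at most $3^d\cdot9^dk\cdot5^d=135^dk$ in any block. Its union with the support of a $(k,L)$-sparse measure is therefore $2$-thin.

\begin{lemma}\label{lem:prune}
There is a function $\theta:\T^d\to[0,1]$, with $1-\theta$ supported in the interior of $U$, such that every $(k,L)$-sparse $\mu_\star$ satisfies
\[
\|\theta\mu_\star\|^2\preceq2\cdot18^d\,\|\bar\mu-\mu_\star\|^2 .
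\]
\end{lemma}
\begin{IEEEproof}
Let $A$ be the union of the cubes in $\mathcal U$. Let $\theta$ be the sum of $\chi_Q$ over the level-1 cubes $Q$ that have no neighbor in $\mathcal U$. It vanishes on $A$ and equals one outside $\bigcup_{Q\in\mathcal U}4Q$.

Put $u_\star=\phi_{1,-h_1}*\mu_\star$. Assign each atom of $\mu_\star$ to a level-1 cube containing it, and let $S$ be the union of the neighbors of these cubes. Then $u_\star$ vanishes outside $S$, and $S$ obeys both caps. By maximality of $\mathcal U$,
\[
\|u\|_{L^2(S\setminus A)}\preceq\|u\|_{L^2(A\setminus S)}=\|u-u_\star\|_{L^2(A\setminus S)},
\]
where the negligible term allows for inexact scores. The triangle inequality gives
\[
\|\theta u_\star\|_{L^2}\le\|u_\star\|_{L^2(S\setminus A)}\preceq\sqrt2\,\|u-u_\star\|_{L^2}\preceq\sqrt2\,\|\bar\mu-\mu_\star\| .
\]
Up to negligible errors, $u_\star$ and $\mu_\star$ have the same coefficients on $\Omega_{-2h_1}$, and $\theta$ has spectrum in $[-h_1,h_1]^d$. Hence $\|\theta\mu_\star\|_{[-3h_1]}\preceq\|\theta u_\star\|_{L^2}$. The support of $\theta\mu_\star$ is $1$-thin, so Theorem~\ref{thm:extra} completes the proof.
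\end{IEEEproof}

\begin{algorithm}[ht]
\caption{Block Coordinate Descent for AST}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: data $\m y$; threshold $\tau$; tolerance $\varepsilon$; integers $k\le L$
\STATE If $\beta_2>1/4$, solve \eqref{eq:ast} directly and return the result
\STATE $\mu\leftarrow0$
\FOR{$\ell$ rounds}
\STATE $\bar\mu\leftarrow\mathrm{Descent}(\mu,\T^d)$ \hfill(expanding)
\STATE $U\leftarrow\mathrm{Prune}(\bar\mu)$ \hfill(pruning)
\STATE $\mu\leftarrow\mathrm{Descent}(\mu,U)$ \hfill(refining, started from the old $\mu$)
\ENDFOR
\STATE \textbf{return} the measure with least $F$ among all values taken by $\mu$ and $\bar\mu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a constant $c=c(d)$ such that, for every input, Algorithm~\ref{alg:main} uses $\widetilde{\mathcal O}(M(N+Lk^c))$ operations and returns a measure $\mu_{\rm out}$ with $\widetilde{\mathcal O}(Lk^c)$ atoms satisfying
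\[
F(\mu_{\rm out})\preceq F(\mu_\star)\quad\text{for every $(k,L)$-sparse }\mu_\star .
\]
In particular, $F(\mu_{\rm out})\le F(\mu_\star)+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
The cost and the output size are counted in Section~\ref{sec:cost}. The measure $\mu$ is always zero or supported in a set returned by pruning. Lemma~\ref{lem:descent} therefore applies to every $(k,L)$-sparse $\rho$ in the interior of the domain.

First take $\rho=0$. If $\|\mu\|^2\le4$ and $|\mu|\le1/\tau$, the output $\mu'$ of either descent satisfies $F(\mu')+\frac14\|\mu'\|^2\preceq\frac12+4\eta$. The left side is then at most one, so $\mu'$ obeys the same two bounds. By induction, all masses are $P^{\mathcal O(1)}$ and the negligible terms are uniform over the rounds.

Fix $\mu_\star$. We may assume that every value of $\mu$ and $\bar\mu$ has objective greater than $F(\mu_\star)$, since otherwise there is nothing to prove. In particular $F(\mu_\star)<F(0)=1/2$, so $\|\mu_\star\|\le2$ and $|\mu_\star|\le1/(2\tau)$.

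Consider a round that starts at $\mu$ and ends at $\mu^+$, and put $E=\|\mu-\mu_\star\|^2$. Lemma~\ref{lem:descent} for the expanding step gives
\begin{equation}\label{eq:round}
F(\bar\mu)\preceq F(\mu_\star)+\eta E,\qquad\|\bar\mu-\mu_\star\|^2\preceq4\eta E .
\end{equation}
By Lemma~\ref{lem:prune}, $R=\|\theta\mu_\star\|^2$ satisfies $R\preceq8\cdot18^d\eta E=E/25$.

The measures $\rho_\pm=(1\pm\theta)\mu_\star$ are $(k,L)$-sparse, and $\|\mu-\rho_\pm\|^2\preceq4E$. Since $0\le\theta\le1$, their masses add up to $2|\mu_\star|$. Hence
\begin{equation}\label{eq:reflect}
F(\rho_+)+F(\rho_-)=2F(\mu_\star)+R .
\end{equation}
Applying Lemma~\ref{lem:descent} to the expanding step with $\rho_+$ gives $F(\mu_\star)<F(\bar\mu)\preceq F(\rho_+)+4\eta E$. By \eqref{eq:reflect},
\[
F(\rho_-)\preceq F(\mu_\star)+R+4\eta E .
\]
The measure $\rho_-$ is supported in the interior of $U$, so Lemma~\ref{lem:descent} applies to the refining step with $\rho_-$. Together with $F(\mu^+)>F(\mu_\star)$, it yields $\frac14\|\mu^+-\rho_-\|^2\preceq R+8\eta E$. Therefore
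\[
\|\mu^+-\mu_\star\|^2\le2\|\mu^+-\rho_-\|^2+2R\preceq10R+64\eta E\preceq E/2 .
\]
Initially $E\le4$, so $E$ is negligible at the start of round $\ell$. The first inequality in \eqref{eq:round} then proves the claim.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} does not require $\mu_\star$ to be optimal. If $\m y$ is a $(k,L)$-sparse signal $\wh{\mu_0}$ plus arbitrary noise, the output satisfies $F(\mu_{\rm out})\le F(\mu_0)+\varepsilon$, the inequality from which statistical error bounds usually start. For example, take $k=\ell$ and $\ell\le L\le N/(2C_1\ell^8)^d$ independent uniform frequencies. A union bound over $N$ cubes of side $2C_1\ell^8/n$ shows that they are $(k,L)$-sparse with probability at least $1-N/\ell!$. The cost is then $\widetilde{\mathcal O}(MN)$.
\end{remark}

\subsection{Implementation and Cost}\label{sec:cost}

Put $b=n\beta_2=\mathcal O(k^2\ell^6)$. The Appendix shows that the residual, all violations $v_B$ and all scores can be computed to negligible error in $\widetilde{\mathcal O}(MN)$ operations, plus $\widetilde{\mathcal O}(M)$ per atom. It also shows that one update \eqref{eq:block} then costs $Mb^{\mathcal O(1)}$ operations and produces $b^{\mathcal O(1)}$ atoms. The same bounds cover line 2 of Algorithm~\ref{alg:main}.

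A descent starts with $\mathcal O(L)$ active blocks. Each of its $T=\mathcal O(1)$ steps adds at most $Z=\mathcal O(Lb^d)$ blocks and then multiplies their number by at most $3^d$. A descent therefore performs $\mathcal O(Lb^d)$ updates. There are $2\ell$ descents, which proves the remaining claims of Theorem~\ref{thm:main}.

\subsection{Solving Without Knowledge of the Sparsity}

\begin{corollary}\label{cor:main}
There is a deterministic solver that, given only $\m y$, $\tau$ and $\varepsilon$, returns a measure and a dual feasible point with duality gap at most $\varepsilon$. If \eqref{eq:ast} has a $(k,L)$-sparse minimizer with $k$ a power of two, its cost is $\widetilde{\mathcal O}(M(N+Lk^c))$. For every input, its cost is
\[
\widetilde{\mathcal O}\big(M(N+L_{\min}^{c+1})\big).
\]
\end{corollary}
\begin{IEEEproof}
Run Algorithm~\ref{alg:main} for the pairs $k\le L$ of powers of two, in increasing order of $Lk^c$. After each run, compute the residual $\m r$ and an upper bound $V$ on $\max_f\|\m p(f)\|_2$ with negligible excess. Then $\m z=\m r/\max\{1,V/\tau\}$ is dual feasible, so $\langle\m y,\m z\rangle-\frac12\|\m z\|_2^2\le\min F$. Equality holds at the optimal residual $\m r^*$, which is itself dual feasible \cite{ast}. Stop when the gap is at most $\varepsilon$.

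Suppose the current pair fits a minimizer. Then $F(\mu_{\rm out})-\min F$ is negligible, and it is at least $\frac12\|\m r-\m r^*\|_2^2$. Hence $V\preceq\tau$, the difference $\m z-\m r^*$ is negligible, and the test succeeds. The least power of two $k=L\ge L_{\min}$ always fits. Since $L_{\min}\le2MN+1$ by Carath\'eodory's theorem, only $\mathcal O(\ell^2)$ pairs are tried.
\end{IEEEproof}

\section{Application to Tapered Apertures and Deconvolution}

Thinness was needed only because the aperture ends abruptly. Consider weights $w:\Z^d\to[0,1]$ that vanish outside $\Omega$, and the objective
\[
F_w(\mu)=\tau|\mu|+\frac12\sum_{m\in\Omega}\|\m y_m-w(m)\wh\mu(m)\|_2^2 .
\]
This is off-the-grid deconvolution for the point spread function with transfer function $w$.

\begin{theorem}\label{thm:taper}
Suppose that, for an integer $1\le h\le n$,
\begin{equation}\label{eq:slow}
w(m)\le2w(m')+e^{-\ell}\quad\text{whenever }\|m-m'\|_\infty\le h .
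\end{equation}
Then, for every $\m y$, the objective $F_w$ can be minimized within $\varepsilon$ in $\widetilde{\mathcal O}(MN(n/h)^c)$ operations.
\end{theorem}
\begin{IEEEproof}
Let $\beta$ be the power of two in $[\ell/h,2\ell/h)$. If $\beta>1/4$, then $n\le8\ell n/h$ and the Appendix applies directly. Otherwise use blocks of side $\beta$, with the corresponding $K$ and $\chi_B$, and define $\wh\phi=w*\wh K/K(0)$. The function $\phi$ is again supported in $[-\beta/2,\beta/2]^d$. By \eqref{eq:slow}, $w/2\preceq\wh\phi\preceq2w$. With $\|\nu\|$ redefined as $\|w\wh\nu\|_2$, inequality \eqref{eq:merge} therefore holds up to a negligible term.

To replace \eqref{eq:split}, tile $\Z^d$ by cubes $E$ with $h$ points per side, and let $E^+=E+[-h,h]^d$. The coefficients of $\phi$ outside $\Omega_h$ have negligible sum, so only $\mathcal O(N)$ cubes matter. Two uses of \eqref{eq:slow} give $\max_E\wh\phi\preceq8\min_{E^+}w$. Apply Lemma~\ref{lem:mult} on each $E$. Each index lies in $3^d$ of the sets $E^+$, so
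\[
\sum_B\|\chi_B\nu\|_\phi^2\preceq64\cdot3^d\,\|\nu\|^2
\]
for every $\nu$, whatever its support.

Run Algorithm~\ref{alg:descent} with $W=\T^d$, all blocks active, $\m r=w(\m y-w\wh{\mu^t})$ and $T=1024\cdot3^d\Lambda$. In \eqref{eq:blockast}, the quotient $\m r/\wh\phi$ is taken to be zero where $w=0$. The vector $\m b$ remains polynomially bounded, because $w\le K(0)\wh\phi\le N\wh\phi$. No block is skipped, so the proof of Lemma~\ref{lem:descent} gives \eqref{eq:descent} for $F_w$, with $\eta=1/16$ and no sparsity condition on $\rho$.

Iterate this descent from $\mu=0$. Taking $\rho=0$ bounds the masses as before. Taking $\rho$ to be a minimizer shows that $\|\mu-\rho\|^2$ falls by a factor of four per descent, up to a negligible term. After $\ell$ descents the objective gap is negligible. Each descent performs $\mathcal O(N)$ updates of cost $M(\ell n/h)^{\mathcal O(1)}$.
\end{IEEEproof}

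For example, let $w(m)=\exp(-\|m-m_0\|_2^2/s^2)$ on $\Omega$, where $m_0$ is the center of $\Omega$ and $s^2=n^2/(8\ell)$. The Gaussian is below $e^{-2\ell}$ outside $\Omega$, and \eqref{eq:slow} holds with $h=\lfloor n/(24d\ell)\rfloor$. If this $h$ is zero, the problem has polylogarithmic size. Hence off-the-grid Gaussian deconvolution on the torus costs $\widetilde{\mathcal O}(MN)$ operations for every input, in every fixed dimension.

\section{Discussion and Future Works}

The results are asymptotic. The constants, the exponent $c$ and the powers of $\ell$ are large, and no practical speedup is claimed. They concern a block method, so the worst-case rate of the single-atom iteration of \cite{licabric} is not determined here. The guarantees apply to the objective and, in Corollary~\ref{cor:main}, to the denoised signal, which is within $\sqrt{2\varepsilon}$ of the exact one. The returned decomposition may have more than $L_{\min}$ atoms.

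Two cases remain open. The first is an untapered aperture in dimension $d\ge2$ whose solution contains long dense chains of frequencies. There the splitting inequality is unavailable, as Remark~\ref{rem:fail} illustrates, and the bound proved here is only polynomial. The second is an arbitrary pattern of missing samples, which couples distant frequencies.

\section{Conclusion}

The ill-conditioning of AST can be confined to blocks whose size is set by the local crowding of the frequencies. Descent over overlapping blocks, with pruning, halves the squared error in every round regardless of the number, spacing and amplitudes of the atoms. This gives a solver in every fixed dimension whose cost is nearly linear in the data plus polynomial in the size of the solution. With a smooth taper, the dependence on the solution disappears.

\appendix[Solving AST on a Block]

Two standard results are used.
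\begin{itemize}
\item[(F1)] For fixed $d$, feasibility of $\mathcal O(1)$ polynomial inequalities of degree $D$ in $d$ real variables can be decided in $D^{\mathcal O(1)}$ operations \cite{renegar}. By bisection on the value and then on the location, a polynomial of degree $\mathcal O(\ell)$ with coefficients of size $e^{\mathcal O(\ell)}$ can be maximized over a unit cube to negligible error in $\ell^{\mathcal O(1)}$ operations.
\item[(F2)] Let a convex set $\mathcal K\subset\mathbb{R}^D$ lie in a known ball of radius $R_1$ and contain a ball of radius $R_0$. Let $g$ be convex on $\mathbb{R}^D$, with computable subgradients and variation at most $V$ on $\mathcal K$. Suppose each query point is either separated from $\mathcal K$ or accepted. After $\mathcal O(D^2\log(2R_1V/(R_0\delta)))$ queries, with $\mathcal O(D^2)$ further operations each, the ellipsoid method has accepted a point of value at most $\min_{\mathcal K}g+\delta$, for $0<\delta\le V$ \cite{btn}. The volume argument does not require accepted points to lie in $\mathcal K$.
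\end{itemize}

\emph{Reduction to moments.} Divide $\T^d$ into \emph{cells} of side $1/n'$, where $n'$ is the power of two in $[n,2n)$. For $\|m\|_\infty\le2n$, replace $e^{2\pi\mathrm{j}m\cdot f}$ on each cell by its Taylor polynomial of degree $\mathcal O(\ell)$ about the center, as in the nonuniform FFT of \cite{nufft}. The error is negligible. The coefficients $\wh\nu(m)$ become linear functions of $\ell^{\mathcal O(1)}$ moments of $\nu$ per cell.

Consequently, $\ell^{\mathcal O(1)}$ FFTs per snapshot give the residual and the Taylor polynomials of $\m p$ on all cells. Applying (F1) to $\|\m p\|_2^2$ on each cell gives all $v_B$. The function $u$ used in pruning is negligibly close to a polynomial with spectrum in $\Omega$, so its Taylor polynomials are obtained in the same way. Integrating their squared norms gives the scores.

\emph{A small equivalent problem.} Up to scaling, both \eqref{eq:blockast} and the directly solved instances have the form
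\[
\underset{\nu\text{ on }X}{\mathrm{Minimize}}\quad\tau'|\nu|+\tfrac12\|\omega\wh\nu-\m b\|_2^2 .
\]
Here $X$ lies in a cube of $s$ cells and is a union of cells, $\tau'\in\{\tau,\tau/\Lambda\}$, and $\|\m b\|_2\le P^{\mathcal O(1)}$. The weights $\omega$ lie in $[0,1]$ and have negligible sum outside $[-2n,2n]^d$. Comparison with zero bounds the mass of any near-minimizer by $P^{\mathcal O(1)}$, both before and after the Taylor approximation.

After this approximation, $\omega\wh\nu=\m E\,\m m(\nu)$, where $\m m(\nu)$ lists $D=s\ell^{\mathcal O(1)}$ moments per snapshot. The entries of $\m E^{\rm H}\m E$ are scaled derivatives of the polynomial with coefficients $\omega^2$, evaluated at differences of cell centers. For \eqref{eq:blockast}, the matrix $\m E^{\rm H}\m b$ is formed from such entries, the moments of $\nu_B^t$, and the Taylor coefficients of $\m p$. All these tables come from FFTs shared by the blocks.

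Factor $\m E^{\rm H}\m E=\m G^{\rm H}\m G$ with $\m G$ of full row rank, and solve $\m G^{\rm H}\m b'=\m E^{\rm H}\m b$. Then $\|\m b'\|_2\le\|\m b\|_2$, and up to a constant the objective is
\begin{equation}\label{eq:small}
\tau'|\nu|+\frac12\Big\|\int\m a(f)\,d\nu(f)-\m b'\Big\|_2^2 .
\end{equation}
Here $\m a(f)=\m G\,\m m(\delta_f)$ has at most $D$ entries, has norm $P^{\mathcal O(1)}$, and is polynomial on each cell. Amplitudes are written as rows. Projecting them onto the row space of $\m b'$ does not increase \eqref{eq:small}. At a cost of $MD^{\mathcal O(1)}$, the number of snapshots is thus reduced to at most $D$.

\emph{Selecting the frequencies.} The dual of \eqref{eq:small} minimizes $\|\m b'-\m z\|_2^2$ over
\[
\mathcal K=\{\m z:\ \|\m a(f)^{\rm H}\m z\|_2\le\tau'\ \text{for all }f\in X,\ \ \|\m z\|_2\le\|\m b'\|_2+1\},
\]
where the last constraint does not affect the optimum. This set contains a ball of radius $P^{-\mathcal O(1)}$ about the origin. Apply (F2), using (F1) on each cell either to find a violated constraint or to accept a point whose violations are negligible. The run finds $(s\ell)^{\mathcal O(1)}$ frequencies.

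Let $\mathcal K'\supset\mathcal K$ be defined by these frequencies and the norm constraint. The same run is valid for $\mathcal K'$, so the best accepted value is $\preceq\min_{\mathcal K'}\|\m b'-\m z\|_2^2$. A negligible rescaling moves the corresponding point into $\mathcal K$. The minima over $\mathcal K$ and $\mathcal K'$ therefore differ negligibly. By duality, restricting \eqref{eq:small} to the frequencies found changes its optimal value negligibly.

The restricted problem is convex in $(s\ell)^{\mathcal O(1)}$ variables and has a minimizer of norm $P^{\mathcal O(1)}$. A second use of (F2) solves it. The total cost is $M(s\ell)^{\mathcal O(1)}$, and the result has $(s\ell)^{\mathcal O(1)}$ atoms. For a block, $s=\mathcal O(b^d)$, which gives the bounds used in Section~\ref{sec:cost}.

\end{document}
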